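# Safety under a Minimum Speed Constraint: Computable Controllers Can Miss Most of the Maximal Invariant Set of a Point Mass in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety-critical controllers rely on a controlled invariant subset of the safe set, and much effort goes into making this subset large. This paper shows that a minimum speed constraint can make that goal unattainable. We consider a point mass in three dimensions with box-constrained acceleration and bounded speed, moving in a compact rational polyhedron with Lipschitz boundary. If the vehicle may stop, an algorithm returns a semialgebraic invariant set containing all but any prescribed fraction of the volume of the maximal one. In contrast, for every $\lambda>0$ there are a polyhedron and a positive minimum speed for which a fraction at least $1-\lambda$ of the maximal invariant set has the following properties. Safe flight from these states is possible forever, but no safe trajectory from them is computable. No computable locally Lipschitz feedback keeps any of them safe, and no semialgebraic or decidable invariant set contains any of them. Moreover, with a minimum speed, no algorithm approximates the volume of the maximal invariant set within any fixed factor. The negative results concern exact data and closed constraints, which the trajectories involved touch.

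## I. Introduction

A safety filter can be no more permissive than the invariant set on which it is built. Under input constraints, such a set is often obtained from a control barrier function (CBF) [2], or from the predicted motion under an evading or backup maneuver [3], [4]. Oh, Lee and Kim [1] extended the second approach to simultaneous position, velocity and input constraints. Their motivating vehicle is a fixed-wing aircraft, which must avoid obstacles while flying fast enough not to stall. They stress that the invariant set should be as large as possible, and design their maneuver accordingly.

Later methods enlarge the set by combining several backup controllers [5] or by synthesizing better ones [6]. Topological obstructions to a single CBF are known [7], but they leave room for switching controllers and for unions of sets. It is therefore natural to ask whether conservatism is only a shortcoming of present methods. Can the maximal invariant set always be recovered, up to a small loss, by a sufficiently elaborate certificate?

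Existing results do not settle this question for vehicles in a static polyhedral environment. Discretization approximates the maximal invariant set from outside [8], which does not certify safety. Collins [9] determined what can be computed about such sets for general discrete-time systems whose data are given through approximations. For the point mass, minimum-time planning has approximation algorithms with a safety margin [10] and an exact algorithm in the plane [11]. Feasibility under a curvature bound is NP-hard [12]. Undecidability is known for multi-mode systems among obstacles [13], and for uncontrolled particles and rays [14]–[16]. Undecidability for individual states, however, need not affect a set of positive volume. It also does not preclude a good certificate for each fixed environment.

In this paper, we answer the question for the three-dimensional point mass with box-constrained acceleration in a rational polyhedron with Lipschitz boundary. The answer depends on whether a minimum speed is imposed.

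- Without one, semialgebraic invariant sets exhaust the volume of the maximal invariant set, and they can be computed (Theorem 1).
- With one, there are fixed environments in which all semialgebraic or decidable invariant sets, and all computable locally Lipschitz feedback laws, together keep safe an arbitrarily small fraction of that volume (Theorem 2).
- With one, the volume itself cannot be approximated within any fixed factor by an algorithm (Theorem 3).

The main contribution is Theorem 2. It applies even to a controller designed for one known environment with unlimited computing time. Its proof builds a passage in which the vehicle must keep two inputs saturated, while the third writes data and selects branches. The minimum speed then forces a large set of initial states through a single state of this passage.

The prime encoding of counters is due to Minsky [17]. We use Kleene's tree [18] in the way that Hanf [19] used noncomputability for tilings. The time rescaling behind Theorem 1 is classical [20], [10], [11].

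## II. Preliminaries

### A. Notations

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\operatorname{vol}$ is Lebesgue measure. The closed $\rho$-neighborhood of a set $\Gamma$ is $\Gamma_\rho$. The $i$-th component of $\mathbf r$ is $r_i$, and $\mathbf i_1,\mathbf i_2,\mathbf i_3$ is the standard basis. To *interpolate* a function across an interval means to use the cubic polynomial that matches its values and first derivatives at both ends.

### B. Safety and Set Invariance

Consider $\dot{\mathbf x}=f(\mathbf x)+g(\mathbf x)\mathbf u$ with $f,g$ locally Lipschitz, measurable inputs in a compact convex set $\mathcal U$, and a compact safe set $\mathcal S$.

**Definition 1.** A trajectory is *safe* if it stays in $\mathcal S$ for all future times. A set $\mathcal C\subset\mathcal S$ is *controlled invariant*, or simply *invariant*, if from each of its states some trajectory stays in $\mathcal C$. The *maximal invariant set* $\mathcal K$, or viability kernel, consists of the initial states of safe trajectories.

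**Proposition 1 [21].** The closure of an invariant set is invariant. A closed set $\mathcal C\subset\mathcal S$ is invariant if and only if, for each $\mathbf x\in\mathcal C$, some $\mathbf u\in\mathcal U$ satisfies
$$\liminf_{s\downarrow0}\ s^{-1}\operatorname{dist}\big(\mathbf x+s(f(\mathbf x)+g(\mathbf x)\mathbf u),\mathcal C\big)=0 .$$

### C. Computability

**Definition 2.** A set is *decidable* if an algorithm determines which rational points belong to it. A continuous function is *computable* if an algorithm approximates its values to any requested accuracy from approximations of its argument.

**Proposition 2 (Tarski; see [22]).** A set defined by a first-order formula over the real field is semialgebraic. If the coefficients are rational, a description of the set can be computed, and the set is either empty or contains a point with algebraic coordinates. Semialgebraic sets with algebraic coefficients are decidable.

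In particular, the volume of a bounded semialgebraic set with rational coefficients can be computed to any accuracy by testing grid cells.

**Proposition 3 [18].** There is a decidable, prefix-closed set of binary strings that has an infinite path but no computable infinite path.

## III. Problem Formulation

### A. Dynamical Model

We consider
$$\dot{\mathbf r}=\mathbf v,\qquad \dot{\mathbf v}=\mathbf u,\qquad \mathbf u\in\mathcal U=[-1,1]^3, \tag{1}$$
with state $\mathbf x=(\mathbf r,\mathbf v)\in\mathbb R^6$. We identify a trajectory with its position $\mathbf r(t)$.

### B. Constraints

A *solid polyhedron* is a nonempty finite union of tetrahedra with rational vertices that is locally the region on one side of a Lipschitz graph. It has no pinches and no passages of zero width. The safe set is
$$\mathcal S=\{(\mathbf r,\mathbf v):\ \mathbf r\in F,\ V_{\min}\le\|\mathbf v\|\le V_{\max}\}, \tag{2}$$
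where the free space $F$ is a solid polyhedron, $0\le V_{\min}<V_{\max}$, and $V_{\min}^2$ and $V_{\max}$ are rational. We call $(F,V_{\min},V_{\max})$ an *instance*.

**Problem 1.** Given an instance and $\lambda\in(0,1)$, find an invariant set that contains a fraction at least $1-\lambda$ of $\operatorname{vol}\mathcal K$ and admits an algorithmic membership test or controller.

## IV. Invariant Sets without a Minimum Speed

Let $V_{\min}=0$. Let $\mathcal L_m$ be the set of states that can be brought to rest within $\mathcal S$ by an input with at most $m$ constant pieces. These sets increase with $m$ and are invariant. By Proposition 2, they are semialgebraic, with computable descriptions.

**Lemma 1.** If $(\mathbf r_0,\mathbf v_0)\in\mathcal K$, $\mathbf r_0\in\operatorname{int}F$ and $0\le\varsigma<1$, then $(\mathbf r_0,\varsigma\mathbf v_0)\in\mathcal L_m$ for some $m$.

*Proof.* Let $\mathbf r$ be a safe trajectory from $(\mathbf r_0,\mathbf v_0)$. Put $\mathbf z(t)=\mathbf r(\phi(t))$, where $\phi(0)=0$, $\dot\phi(0)=\varsigma$, and $\ddot\phi=-(1-\varsigma^2)/(2V_{\max})$ until $\dot\phi=0$. Then $\mathbf z$ stops in finite time, stays in $F$, and satisfies
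$$\|\dot{\mathbf z}\|\le\varsigma V_{\max},\qquad \|\ddot{\mathbf z}\|_\infty\le\varsigma^2+(1-\varsigma^2)/2<1 .$$

Patch together the inward directions of the local Lipschitz graphs by a partition of unity. This gives a smooth field $Z$, vanishing near $\mathbf r_0$, such that $\mathbf r+sZ(\mathbf r)\in\operatorname{int}F$ for all $\mathbf r\in F$ and all small $s>0$. For small $s$, the curve $\mathbf z+sZ(\mathbf z)$ has the same initial state, ends at rest, and satisfies all constraints strictly.

Finally, replace its input by the averages over a fine time grid. The new velocity is the linear interpolant of the old one, and the position changes arbitrarily little. ∎

**Theorem 1.** There is an algorithm that, given an instance with $V_{\min}=0$ and a rational $\lambda\in(0,1)$, returns a semialgebraic invariant set of volume at least $(1-\lambda)\operatorname{vol}\mathcal K$.

*Proof.* For $\mathbf r_0\in\operatorname{int}F$, Lemma 1 shows that each ray $\{(\mathbf r_0,s\mathbf v):s>0\}$ contains at most one point of $\mathcal K\setminus\bigcup_m\mathcal L_m$. Hence $\operatorname{vol}\mathcal L_m\uparrow\operatorname{vol}\mathcal K$. This volume is positive, since slow states in the interior of $F$ can stop.

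Let $\mathcal K_m$ be the set of first terms of sequences $(\mathbf r^i,\mathbf v^i)\in\mathcal S$, $0\le i\le m^2$, satisfying
$$\|\mathbf v^{i+1}-\mathbf v^i\|_\infty\le \tfrac1m,\qquad \|\mathbf r^{i+1}-\mathbf r^i-\tfrac1m\mathbf v^i\|_\infty\le\tfrac1{2m^2}.$$
Sampling a safe trajectory gives $\mathcal K\subset\mathcal K_m$. The Arzelà–Ascoli theorem, applied to the linear interpolants, gives $\bigcap_m\mathcal K_m=\mathcal K$.

Thus $\operatorname{vol}(\mathcal K_1\cap\dots\cap\mathcal K_m)\downarrow\operatorname{vol}\mathcal K$. Compute this volume and $\operatorname{vol}\mathcal L_m$ with increasing $m$ and accuracy. Return $\mathcal L_m$ once their ratio certifies the claim. ∎

## V. Environment Design

### A. Issues in Forcing a Computation

We want an environment in which staying safe requires following an infinite path of Kleene's tree. Three issues arise.

**I1.** Spare acceleration lets the vehicle leave any intended trajectory.

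**I2.** Fully prescribed inputs leave no freedom to update data or select a branch.

**I3.** A simulation normally starts from one exact state, whereas we need a set of large volume.

To address I1 and I2, we saturate two coordinates at a time and rotate the role of the third. A small displacement, parallel to the walls that enforce saturation, stores the ratio of elapsed time to a register. The minimum speed is used only for I3.

### B. A Machine That Compares a Register with Time

Fix a counter machine [17] with nondeterministic jumps that behaves as follows on input $m$.

- If $m=0$, it repeatedly chooses a bit and appends it to a string. It halts when the string leaves the tree of Proposition 3.
- If $m\ge1$, it simulates the $m$-th Turing machine on the empty tape and halts if that machine does.

On input $0$, it has an infinite computation but no computable one. Each non-halting instruction offers one or two transitions, depending only on which counters vanish. A transition changes at most one counter by $\pm1$.

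Assign distinct primes $\pi_1,\dots,\pi_d$ to the counters. Let $\Pi$ be their product, and let $\pi_0>4\max_i\pi_i$ be another prime. Encode counter values $c_i$ by any integer $\pi_0^{\,c_0}\prod_{i\ge1}\pi_i^{c_i}$. Its residue modulo $\Pi$ tells which counters vanish. A transition is performed by multiplying by $\Lambda=\pi_0\pi_i^{\pm1}$ or $\Lambda=\pi_0$, so $\Lambda>4$.

Let $n_0$ be a large multiple of $\Pi$. We form a finite directed graph whose nodes $a$ carry a multiplier $\mu_a$, equal to $1$ unless specified, and possibly a guard.

1. For each instruction $\iota$ and each $\varrho\in\mathbb Z/\Pi$, a node $W(\iota,\varrho)$ has the guard *early* and an edge to $W(\iota,\varrho+1)$.
2. If $\iota$ is not halting, a node $X(\iota,\varrho)$ has the guard *late* and an edge from $W(\iota,\varrho-1)$.
3. For each transition $\iota\to\iota'$ available at residue $\varrho$, a separate chain of $(\Lambda-1)n_0$ nodes leads from $X(\iota,\varrho)$ to $W(\iota',\varrho+1+(\Lambda-1)n_0)$. Its multipliers are $(n+1)/n$ for $n=n_0,\dots,\Lambda n_0-1$.
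4. A start node $a_0$ has one edge, to $W(\iota_0,1)$, where $\iota_0$ is the first instruction. A dummy node has edges to all nodes, including itself.

Every node has a predecessor and a successor, and no walk from $a_0$ returns to $a_0$.

Let $M_0\ge2n_0$ encode the input $m$. Along a walk $a_0,a_1,\dots$, put $M_{k+1}=\mu_{a_k}M_k$. At step $k$, the guard *early* requires $k+\frac12\le M_k$, and *late* requires $k+\frac12\ge M_k$. A finite walk is *valid* if all guards before its last step hold. A *run* is an infinite walk on which all guards hold.

**Lemma 2.** Runs correspond to infinite computations on input $m$, and each can be computed from the other. Every valid walk $a_0,\dots,a_k$ satisfies $M_k\ge M_0$ and $k\le M_k+1$.

*Proof.* The residue of a $W$ or $X$ node visited at step $k$ is $k$ modulo $\Pi$. Suppose the walk enters the $W$ nodes of $\iota$ at a step $k<M$, where the register $M\ge2n_0$ encodes the current counters. This holds at step $1$.

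The guards force the walk to reach an $X$ node exactly at step $M$. If $\iota$ is halting, no run continues. Otherwise the $X$ node has residue $M$ modulo $\Pi$, so it offers exactly the available transitions.

At step $M+1+i$, for $0\le i\le(\Lambda-1)n_0$, the register is $M(1+i/n_0)\ge M+2i$. The next $W$ node is therefore entered with register $\Lambda M$ at a step smaller than $\Lambda M$. The claims follow by induction. ∎

### C. Reference Laps

Define $b(t+30)=-b(t)$ and
$$b(t)=\begin{cases}t+2,&-1\le t\le10,\\ 12,&10\le t\le11,\\ 23-t,&11\le t\le22,\\ 1-\frac27(t-22),&22\le t\le29.\end{cases}$$
The function $P(t)=\int_0^tb$ has period $60$. It increases on $[-4.5,25.5]$ and is symmetric about $25.5$. The *base curve* is
$$\bar{\mathbf p}(t)=\big(P(t),\,P(t-10),\,P(t-20)\big).$$

Let $t_{2i}=10i$ and $t_{2i+1}=10i+2$. Let $c(j)=1,3,2$ for $j\equiv0,1,2\pmod 3$, respectively. We call $I_j=[t_j-1,t_{j+2}]$ *lock* $j$. On $I_j$, coordinate $c(j)$ has a constant acceleration $\sigma_j=\pm1$. Its speed rises from $1$ to $12$ if $j$ is even, and falls from $12$ to $1$ if $j$ is odd. Between its locks, a coordinate is in a *window*, where its acceleration has magnitude at most $2/7$.

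| Coordinate | Locks meeting $(0,60)$ | Windows |
|---|---|---|
| 1 | $I_0,I_3,I_6,I_9,I_{12}$ | $[10,11],[22,29],[40,41],[52,59]$ |
| 2 | $I_{-1},I_2,I_5,I_8,I_{11}$ | $[2,9],[20,21],[32,39],[50,51]$ |
| 3 | $I_1,I_4,I_7,I_{10}$ | $[0,1],[12,19],[30,31],[42,49]$ |

We call $[t_j,t_{j+1}]$ *slot* $j$. Locks $j-1$ and $j$ cover it, and their two coordinates form its *pair*. The remaining coordinate, $c(j+1)$, is in a window until $t_{j+1}-1$.

Number the nodes by distinct positive integers, and put $\theta_a=3(\mu_a-1)/(3-\mu_a)\ge0$. The *lap* of an edge $(a,a')$ is $\mathbf p^{aa'}=\bar{\mathbf p}+\mathbf o$ on $[0,60]$, where
$$\begin{aligned}
o_1&=\delta a\ \text{ on }[0,52], & o_1&=\delta a'\ \text{ on }[59,60],\\
o_2&=\theta_a(t-21)\ \text{ on }[21,32], & o_2&=0\ \text{ on }[0,20]\cup[39,60],\\
o_3&=0\ \text{ on }[1,42], & o_3&=\delta a'\ \text{ on }[49,60],
\end{aligned}$$
and $o_3(0)=\delta a$, $\dot o_3(0)=0$. The remaining intervals are windows, across which we interpolate.

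Choose $n_0$ large and then a rational $\delta>0$ small. All offsets and their first two derivatives are then as small as needed below. Laps of consecutive edges join in a $C^1$ curve, so each walk gives a curve $\mathbf p(t)$. Let $\Gamma$ be the union of all laps.

**Lemma 3.**

(a) Distinct laps $\mathbf p^{aa'}$ and $\mathbf p^{\hat a\hat a'}$ agree at time $t$ exactly when either $a=\hat a$ and $t\le42$, or $a'=\hat a'$ and $t\ge59$.

(b) There is a constant $C$ such that any laps $\mathbf p,\mathbf p'$ satisfy
$$\operatorname{dist}_{\mathbb R/60\mathbb Z}(s,t)\le C\|\mathbf p(s)-\mathbf p'(t)\|.$$

*Proof.* (a) The offset $o_1$ determines $a$ for $t\le52$, and $o_3$ determines $a'$ for $t>42$. For $52<t<59$, the offset $o_1$ determines $a$ once $a'$ is known. The converse is immediate.

(b) The base curve is injective modulo $60$. Indeed, equality at distinct times $s,t$ would give $s+t\equiv51$ from coordinate 1 and $s+t\equiv71$ from coordinate 2.

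On the arcs $(5.5,20)$ and $(39,65.5)$, coordinate 2 is unperturbed and has nonzero derivative. The same holds for coordinate 3 on $(1,15.5)$ and $(15.5,42)$. These arcs cover the circle, which proves the bound when $s$ and $t$ are within some absolute distance. For the other pairs, it follows from injectivity and the smallness of the offsets. ∎

Call two laps *equivalent in a slot* if they agree at some time of that slot. Lemma 3(a) shows that this is an equivalence relation. Equivalent laps coincide throughout the slot, with two exceptions:

- in slot $9=[42,50]$, they branch in coordinate 3;
- in slot $11=[52,60]$, they merge in coordinate 1.

Thus equivalent laps always have the same pair coordinates. By compactness, inequivalent laps are at least some $d_0>0$ apart at equal times in the slot.

From now on, $C$ and $O(\cdot)$ denote bounds depending only on the laps. We choose positive rational constants in the order $d_1$, $R$, $\rho$, and finally $\varepsilon$ and $h$, each sufficiently small relative to the earlier ones. None depends on $m$.

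### D. Coded Trajectories

For a lap leaving node $a$, define $e_{-2},\dots,e_{12}$ by
$$e_0=-1,\qquad \frac{e_j}{e_{j-1}}=\frac{\dot p_{c(j)}(t_{j+1})}{\dot p_{c(j-1)}(t_{j+1})}, \tag{3}$$
using base velocities outside $[0,60]$. The sign of $e_j$ is opposite to that of the velocity on lock $j$.

On the base curve, the magnitudes of the ratios in (3) alternate between $3/12$ and $4/1$. The offset $o_2$ changes two of them, to $(3+\theta_a)/12$ and $4/(1+\theta_a)$. Their product is $1/\mu_a$. Consequently:

- for $j\le4$, $|e_j|$ equals $1$ if $j$ is even and $1/4$ if $j$ is odd;
- $|e_5|=(3+\theta_a)/12$;
- for $j\ge6$, $|e_j|$ equals $1/\mu_a$ if $j$ is even and $1/(4\mu_a)$ if $j$ is odd.

During lap $k$ of a walk, that is, for $60k\le t\le60k+60$, put
$$q_k(t)=\frac{\varepsilon\,(t+25)}{60M_k}.$$
Within a lap, we number locks and slots from its beginning. The *coded trajectory* $\mathbf y$ is defined by
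$$y_{c(j)}=p_{c(j)}+e_jq_k\quad\text{on lock }j,$$
with $\mathbf y-\mathbf p$ interpolated across the windows. The definitions in consecutive laps agree, because $e_{j+12}=e_j/\mu_{a_k}$ for $j=-2,-1,0$, and $q_{k+1}=q_k/\mu_{a_k}$.

If $a_0,\dots,a_k$ is valid, Lemma 2 shows that $\mathbf y-\mathbf p$ and its first two derivatives are $O(\varepsilon)$ through lap $k$. Hence $\mathbf y$ obeys the input constraint. Its state $\mathbf x_k$ at time $60k$ is rational and can be computed from $(a_k,k,M_k)$. Moreover,
$$q_k(60k+5)=\varepsilon\,(k+\tfrac12)/M_k, \tag{4}$$
so each guard compares this number with $\varepsilon$.

### E. Obstacles

Consider slot $j$ of a lap, and write $\tau=t_{j+1}$ and $\mathbf e=\sum_{i=j-1}^{j+1}e_i\mathbf i_{c(i)}$. Put
$$\boldsymbol\nu=\sum_{i=j-1}^{j}\frac{\sigma_i}{|\dot p_{c(i)}(\tau)|}\,\mathbf i_{c(i)} .$$
One coordinate of the pair speeds up and the other slows down, so $\boldsymbol\nu\cdot\dot{\mathbf p}(\tau)=0$. By (3), $\boldsymbol\nu\cdot\mathbf e=0$ as well.

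At an earlier time $\hat t$ of the slot, $\boldsymbol\nu\cdot\dot{\mathbf p}(\hat t)\ne0$. We can therefore introduce coordinates $(\alpha,\beta,\gamma)$ by
$$\mathbf r=\mathbf p(\hat t)+\alpha\,\dot{\mathbf p}(\hat t)+\beta\,\mathbf e+\gamma\,\sigma_{j+1}\mathbf i_{c(j+1)} .$$
Here $\alpha$ and $\beta$ depend only on the pair coordinates of $\mathbf r$.

Each obstacle below is intersected with the open cube of half-width $R$ centered at its marked point.

| Obstacle | Marked point | Forbidden set |
|---|---|---|
| Wall | $\mathbf p(\tau)$ | $\boldsymbol\nu\cdot(\mathbf r-\mathbf p(\tau))<0$ |
| First gate | $\mathbf p(\tau-1)$ | $\gamma<-\lvert\alpha\rvert$ |
| Second gate | $\mathbf p(\tau-\frac12)$ | $\gamma>\lvert\alpha\rvert$ |
| Guard *early* | $\mathbf p(5)$ | $\beta>\varepsilon+\lvert\alpha\rvert$ |
| Guard *late* | $\mathbf p(5)$ | $\beta<\varepsilon-\lvert\alpha\rvert$ |

Walls and gates are placed in every slot of every lap. A guard is placed on the laps leaving a node that carries it. Laps that share a marked point define the same obstacle there. This includes merging laps, because multiplying $\mathbf e$ by a positive factor leaves $\alpha$ and $\gamma$ unchanged. For small $R$, the obstacles are open convex polytopes with disjoint closures.

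### F. Entry Corridor and Free Space

Put $w=\varepsilon/(60M_0)$. In slot 1 of lap 0,
$$\dot y_1=t+2-w,\qquad \dot y_3=-(13-t)+w/4 .$$
The two speeds are equal at $t^\circ=5.5+3w/8$, with common value $V_0=7.5-5w/8$. We set
$$V_{\min}=\sqrt2\,V_0,\qquad V_{\max}=13 .$$

With the origin at $\mathbf y(t^\circ)$, use the coordinates $\xi=(r_1-r_3)/2$, $\eta=(r_1+r_3)/2$ and $\zeta=r_2$. The input constraint and the speed become
$$|\ddot\xi|+|\ddot\eta|\le1,\qquad|\ddot\zeta|\le1,\qquad\|\mathbf v\|^2=2\dot\xi^2+2\dot\eta^2+\dot\zeta^2 .$$
At time $t^\circ+s$ in this slot, $\mathbf y$ has $\xi=V_0s$ and $\eta=s^2/2$.

Let $\ell=4V_0h$, $\kappa=h/V_0$ and $\psi(\xi)=\min(|\xi|,\ell)$. For an integer $L>2$, the *entry corridor* is
$$A=\Big\{-L\le\xi\le\ell,\quad \kappa\psi(\xi)-\tfrac{h^2}2\le\eta\le\psi(\xi),\quad \kappa\psi(\xi)-\tfrac{h^2}2\le\zeta\le\psi(\xi)\Big\}.$$
Its part with $\xi\le-1$ is the *runway*.

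The corridor lies within $O(h+\varepsilon)$ of the ray from $\mathbf z_0=\mathbf p^{a_0a_1}(5.5)$ in the direction $(-1,0,1)$. This ray meets $\Gamma$ only at $\mathbf z_0$. Indeed, the second coordinate attains its minimum on $\Gamma$ only at lap time $5.5$, and the points with that lap time differ only in their first coordinate.

Add one more obstacle,
$$Q=\{-R<\xi<\ell,\ |\eta|<R,\ |\zeta|<R\},$$
and let $E$ be the complement of the union of all obstacles.

Take a fine rational triangulation of a large cube, compatible with the obstacles. Let $\varphi$ be a rational piecewise linear function on it with $|\varphi-\operatorname{dist}(\cdot,\Gamma)|\le\rho/8$. Choose a rational $\rho'\in(5\rho/8,7\rho/8)$ that is not a vertex value of $\varphi$. Define
$$F_0=E\cap\{\varphi\le\rho'\},\qquad F=F_0\cup A .$$
Then
$$E\cap\Gamma_{\rho/2}\subset F_0\subset E\cap\Gamma_\rho ,$$
and $A$ meets $F_0$ only in its end face $\xi=\ell$.

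The set $F$ is a solid polyhedron. To see this, note that $E$ has Lipschitz boundary. At a point with $\varphi=\rho'$, the open simplex containing the point has a direction along which $\varphi$ decreases and $E$ is locally translation invariant. Adding a large multiple of this direction to an inward direction of $E$ gives an open cone of inward directions for $F_0$. Finally, $A$ is a tube between Lipschitz graphs that opens through a flat face of $Q$.

With the constants fixed, the instance can be computed from $m$ and $L$.

### G. Safe Trajectories

We first show that runs can be flown.

**Lemma 4.** If a run exists, then $\mathcal K$ contains an open set of states located in the runway with volume at least $c_1(L-2)$. The constant $c_1>0$ is independent of $m$ and $L$.

*Proof.* Let $\mathbf y$ be the coded trajectory of the run.

*Obstacles.* Suppose $\mathbf y(t)$ lies in the cube of a marked point. By Lemma 3(b), for small $R$ the curve $\mathbf p$ passes through that point at a time within $O(R)$ of $t$.

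At a wall, $\boldsymbol\nu\cdot(\mathbf y-\mathbf p(\tau))$ vanishes at $\tau$ together with its derivative. Its second derivative is positive before $\tau$. After $\tau$, the released coordinate of the base curve has acceleration $0$ or $\frac27\sigma_{j-1}$, while the other coordinate remains locked. The second derivative therefore stays positive under the small offsets, and $\mathbf y$ avoids the wall.

At a gate time $\hat t$, all three coordinates are locked. At time $\hat t+s$ we have $\alpha=s+O(s^2)$ and $\gamma=O(s^2)$, so $\mathbf y$ avoids the gate.

At a guard, $\alpha=s+O(s^2)$ and $\beta=q_k(\hat t)+O(\varepsilon|s|+s^2)$. By (4), $\mathbf y$ avoids the obstacle because the guard holds.

The run never returns to $a_0$, so $\mathbf y$ also avoids $Q$ from time $t^\circ+4h$ on. Thus $\mathbf y(t)\in F_0$ for $t\ge t^\circ+4h$.

*Speed.* The base curve has squared speed at most $157$, so $\|\dot{\mathbf y}\|<13$. In even slots, the coordinate outside the pair has base speed at least $11$, which exceeds $7.5\sqrt2$.

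In odd slots, the pair speeds of $\mathbf p$ sum to $15$, or to $15+\theta_a$ in slot 5. Coding reduces the sum by $(|e_{j-1}|+|e_j|)\dot q_k$. This is at most $5w/4$, or $(5/4+\theta_a/12)w$ in slot 5. The sum thus remains at least $2V_0$, which gives $\|\dot{\mathbf y}\|\ge\sqrt2V_0$.

*Approach.* With $s=t-t^\circ$, take $\xi=V_0s$ and
$$\eta=\zeta=\begin{cases}4h^2,&s\le-4h,\\ 4h^2-(s+4h)^2/2,&-4h\le s\le-2h,\\ s^2/2,&-2h\le s\le4h.\end{cases}$$
This curve obeys the input and speed constraints. It lies in $A$, since the lower bound there equals $h|s|-h^2/2$ for $|s|\le4h$, and $\frac72h^2$ for $s\le-4h$.

For $s\ge-2h$, its first and third coordinates agree with those of $\mathbf y$. Between $s=4h$ and $s=1$, interpolate the difference between its second coordinate and $y_2$ to zero. This correction is $O(h+\varepsilon)$ and lies inside a window, so it is safe.

Finally, consider the states with
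$$-L<\xi<-2,\qquad V_0<\dot\xi<V_0+c,\qquad|\eta-4h^2|,\ |\zeta-4h^2|,\ |\dot\eta|,\ |\dot\zeta|<c .$$
For a fixed $c\ll h^2$, each of them can join the straight part of the approach within time $1/10$, keeping $\dot\xi\ge V_0$. These states form the required open set. ∎

The next lemma resolves I3.

**Lemma 5.** After a shift of time, every safe trajectory starting in the runway satisfies the following at $t^\circ$. Its first and third coordinates agree with those of $\mathbf y$ in position and velocity, and its position is within $O(h)$ of $\mathbf y(t^\circ)$.

*Proof.* The trajectory stays in $A$ until it reaches $\xi=\ell$, which takes time at least $1/13$. During this time, $\eta$ and $\zeta$ range over intervals of length $O(h)$. Their second derivatives are bounded by $1$, so $|\dot\eta|,|\dot\zeta|=O(\sqrt h)$.

The minimum speed now gives $|\dot\xi|\ge V_0/2$. Hence $\dot\xi$ has constant sign. The sign is positive, since the corridor is closed at $\xi=-L$.

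When $\xi=0$, we have $\eta\le0$. Let $s=0$ be a time at which $\eta$ is minimal during the passage, and mark values at that time by the subscript $0$. Then $\eta_0\le0$, so $|\xi_0|\le V_0h/2$ and $\dot\eta_0=0$. In particular, $|\xi|<\ell$ for $|s|\le h$.

Write $\dot\xi_0=V_0-\Delta$, where $\Delta\le V_0/2$, and set
$$B_\pm=\int_0^h(h-s)\,|\ddot\xi(\pm s)|\,ds .$$
The corridor requires $\eta(\pm h)\mp\kappa\xi(\pm h)\ge-h^2/2$. The input constraint gives $\ddot\eta\mp\kappa\ddot\xi\le1-(1-\kappa)|\ddot\xi|$. Taylor's formula and $\kappa V_0=h$ therefore yield
$$0\le\eta_0\mp\kappa\xi_0+\kappa\Delta h-(1-\kappa)B_\pm . \tag{5}$$

Since $\eta_0\le0$ and $\kappa\le1/3$, the two inequalities imply $\Delta\ge0$, $|\xi_0|\le\Delta h$ and $B_\pm\le\Delta h$. Thus $|\xi(\pm h)\mp V_0h|\le3\Delta h$. The bounds on $\zeta$ now give $\zeta_0\le\Delta h$ and
$$\tfrac{h^2}{2}-3\kappa\Delta h\le\zeta(\pm h)\le\zeta_0\pm\dot\zeta_0h+\tfrac{h^2}{2}.$$
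Hence $|\dot\zeta_0|\le2\Delta$.

The minimum speed at $s=0$ requires
$$2(V_0-\Delta)^2+4\Delta^2\ge2V_0^2 .$$
Either $\Delta=0$ or $\Delta\ge2V_0/3$, and the second case is excluded. Therefore $\Delta=0$, and (5) gives $\xi_0=\eta_0=0$. Together with $\dot\xi_0=V_0$ and $\dot\eta_0=0$, this proves the claim. ∎

It remains to show that the vehicle cannot leave the simulation once it has entered.

**Lemma 6.** Let $a_0,\dots,a_k$ be a valid walk and let $\mathbf r$ be a safe trajectory. Suppose that either $k=0$ and $\mathbf r$ satisfies the conclusion of Lemma 5, or $k\ge1$ and $\mathbf r$ has state $\mathbf x_k$ at time $60k$. Then the walk extends to a run such that $\mathbf r$ has state $\mathbf x_i$ at time $60i$ for all $i>k$.

*Proof.* We proceed slot by slot. The target of the current lap is chosen in slot 9, and nothing used before that choice depends on it.

On lock $i$, define
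$$D_i=\sigma_i\,(y_{c(i)}-r_{c(i)}).$$
This function is convex, because $\ddot D_i=1-\sigma_iu_{c(i)}\ge0$.

Say that $\mathbf r$ is *engaged* at a time $t_*\in[t_j,t_{j+1}-1]$ if $\|\mathbf r(t_*)-\mathbf p(t_*)\|<d_1$ and both $D_{j-1}$ and $D_j$ are nonnegative and nondecreasing on $[t_*,t_{j+1}]$. By convexity, the hypothesis gives engagement at the initial time. We show that engagement passes to $\tau=t_{j+1}$.

*Step 1: the vehicle keeps the reference timing.* Let $\mathcal E$ be the class of laps equivalent to the current lap in this slot, and put
$$G(t)=\min_{\mathbf p'\in\mathcal E}\|\mathbf r(t)-\mathbf p'(t)\| .$$
Suppose that $G(t)\le d_1$ at some $t\in[t_*,\tau]$.

First, $\mathbf r(t)\in\Gamma_\rho$. Indeed, for small $d_1$ the corridor is farther than $d_1$ from the reference points, except in lap 0 for $t\le6.5$. During that initial period, $\dot\xi>0$ by the acceleration bound. So $\xi\ge0$, and the part of $A$ with $\xi\ge0$ lies in $\Gamma_\rho$.

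Thus $\|\mathbf r(t)-\mathbf p'(s)\|\le\rho$ for some lap $\mathbf p'$, which we extend through adjacent laps if necessary. By Lemma 3(b), we can take $|s-t|=O(d_1+\rho)$. The point $\mathbf p'(t)$ is then within $O(d_1+\rho)<d_0$ of a lap of $\mathcal E$ at time $t$. The lap of $\mathbf p'$ covering this slot therefore belongs to $\mathcal E$, and it has the same pair coordinates as $\mathbf p$.

For $i=j-1,j$, we obtain
$$0\le D_i(t)=-(s-t)\,\sigma_i\dot p_{c(i)}(t)+O\big((s-t)^2+\rho\big).$$
The factor $\sigma_i\dot p_{c(i)}$ is at least $1$ for the even index and at most $-1$ for the odd index. The two inequalities give $|s-t|=O((s-t)^2+\rho)$. For small $d_1$, this implies $|s-t|=O(\rho)$.

We have shown that $G(t)\le d_1$ implies $G(t)\le C\rho<d_1$. By continuity, $G\le C\rho$ throughout $[t_*,\tau]$.

On $[\tau-1,\tau]$, the laps in $\mathcal E$ coincide, except in slot 9. There they are at least $\delta$ apart, so $\mathbf r$ follows exactly one of them. We choose its target as the next node of the walk. In all cases, $\mathbf r$ is within $C\rho<R$ of the current lap's marked points at their marked times in $[t_*,\tau]$.

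*Step 2: the wall fixes the pair.* Avoiding the wall requires
$$0\le\boldsymbol\nu\cdot(\mathbf r(\tau)-\mathbf p(\tau))=-|\nu_{c(j-1)}|D_{j-1}(\tau)-|\nu_{c(j)}|D_j(\tau).$$
Both deviations vanish at $\tau$. Being nonnegative and nondecreasing, they vanish on $[t_*,\tau]$.

*Step 3: the gates catch the third coordinate.* At both gate times, Step 2 gives $\alpha=0$ and $\gamma=-D_{j+1}$. Hence
$$D_{j+1}(\tau-1)\le0\le D_{j+1}(\tau-\tfrac12).$$
By convexity, $D_{j+1}$ is nonnegative and nondecreasing on the rest of its lock after $\tau-\frac12$. The same holds for $D_j$ after $\tau$, since it vanishes on $[t_*,\tau]$. Thus $\mathbf r$ is engaged at $\tau$.

*Step 4: the guard holds.* Suppose the current lap, say lap $i$, has a guard. At time $60i+5$, Step 2 gives $\alpha=0$ and $\beta=q_i(60i+5)$. By (4), avoiding the obstacle is exactly the guard condition. The walk therefore stays valid, and the bounds on $\mathbf y-\mathbf p$ remain available.

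Induction produces a run. The pairs of the two slots adjacent to time $60i$ contain all three coordinates. Since $\mathbf r$ and $\mathbf y$ are $C^1$, Step 2 shows that their states agree at that time. ∎

## VI. Application to Safety-Critical Control

**Theorem 2.** For every $\lambda\in(0,1)$, there are an instance of (1)–(2) with $V_{\min}>0$ and a set $\mathcal H\subset\mathcal K$ with nonempty interior such that
$$\operatorname{vol}\mathcal H\ge(1-\lambda)\operatorname{vol}\mathcal K$$
and the following hold.

(i) No safe trajectory starting in $\mathcal H$ is computable.

(ii) No computable locally Lipschitz feedback $\mathbb R^6\to\mathcal U$ produces a safe trajectory from any state of $\mathcal H$.

(iii) No decidable invariant set meets $\mathcal H$.

(iv) No semialgebraic invariant set meets $\mathcal H$, even if arbitrary real coefficients are allowed.

*Proof.* Take the instance of Section V with $m=0$. Let $\mathcal H$ consist of the states of $\mathcal K$ located in the runway. By Lemma 2, a run exists, and no run is computable.

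Lemma 4 shows that $\mathcal H$ has nonempty interior and volume at least $c_1(L-2)$. The safe states located outside the runway have volume at most a constant $C_0$ independent of $m$ and $L$. The volume bound follows by taking $L$ large.

(i) By Lemmas 5 and 6, a safe trajectory from $\mathcal H$ follows a run after a shift of time. For $k\ge1$,
$$r_1(60k)=\bar p_1(0)+\delta a_k+O(\varepsilon).$$
Fix a rational approximation of the time shift with error below $\delta/100$. Evaluating $r_1$ to accuracy $\delta/10$ at the corresponding times determines every $a_k$. A computable trajectory would therefore give a computable run.

(ii) A safe closed-loop trajectory from $\mathcal H$ passes through the rational state $\mathbf x_1$. Its continuation from that state is computable by Euler's method, since the feedback is computable and is Lipschitz on a neighborhood of $\mathcal S$. As in (i), this computes a run.

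(iii) Suppose a decidable invariant set $\mathcal C$ meets $\mathcal H$. Some safe trajectory from $\mathcal H$ stays in $\mathcal C$, so $\mathbf x_1\in\mathcal C$.

Suppose a valid walk $a_0,\dots,a_k$ with $k\ge1$ and $\mathbf x_k\in\mathcal C$ has been found. Apply Lemma 6 to a trajectory from $\mathbf x_k$ that stays in $\mathcal C$. The guard at $a_k$ holds, and at least one successor gives $\mathbf x_{k+1}\in\mathcal C$. The finitely many candidate states are rational and computable, so such a successor can be found with the membership test. Repeating this step computes a run, a contradiction.

(iv) Suppose such a set exists. By Proposition 1, we may take it to be closed. Fix the form of its defining formula and regard the coefficients as unknowns. The following conditions on them are first-order with rational constants:

- the set is closed and contained in $\mathcal S$;
- it contains a state located in the runway;
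- it satisfies the tangency condition of Proposition 1.

By Proposition 2, these conditions have an algebraic solution. The resulting set is invariant and decidable, and it meets $\mathcal H$. This contradicts (iii). ∎

**Remark 1.** Part (ii) covers the construction of [1], [3] with any computable $C^1$ evading maneuver. Each state in the resulting set is kept safe by that maneuver, so even the union of these sets over all such maneuvers misses $\mathcal H$. Part (iv) covers polynomial CBFs, ReLU networks with arbitrary real weights, and their finite minima and maxima. By Theorem 1, removing the minimum speed from the same environment makes Problem 1 solvable.

Giving up invariance and asking only for the size of $\mathcal K$ does not remove the difficulty.

**Theorem 3.** There is a constant $C_0$ such that, for every $N>C_0$, no algorithm distinguishes instances with $\operatorname{vol}\mathcal K\le C_0$ from instances with $\operatorname{vol}\mathcal K\ge N$. This holds among instances with $V_{\min}>0$ and $V_{\max}=13$. In particular, $\operatorname{vol}\mathcal K$ cannot be approximated by an algorithm within any fixed factor or any fixed additive error.

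*Proof.* Take $C_0$ as in the preceding proof, and choose $L$ with $c_1(L-2)\ge N$. Compute the instance of Section V for $m\ge1$.

If the $m$-th Turing machine never halts, Lemmas 2 and 4 give $\operatorname{vol}\mathcal K\ge N$. If it halts, there is no run. Lemmas 5 and 6 then show that $\mathcal K$ has no state located in the runway, so $\operatorname{vol}\mathcal K\le C_0$.

Distinguishing the two cases would decide the halting problem. For sufficiently large $N$, an approximation of either stated kind would distinguish them. ∎

**Remark 2.** The hard initial states include an open set, but every safe trajectory from $\mathcal H$ touches the obstacles and attains the minimum speed. Theorems 2 and 3 make no claim about perturbed data or about requirements with a prescribed safety margin. They also concern (1), whose input box is fixed in inertial coordinates. The aircraft model of [1] bounds its inputs in flight-path coordinates and is not covered.

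## VII. Conclusion

We studied how much of the maximal invariant set of a three-dimensional point mass can be certified in a solid polyhedral environment. When the vehicle may stop, semialgebraic invariant sets recover its volume to any accuracy, and an algorithm finds them. With a minimum speed, there are fixed environments in which semialgebraic or decidable invariant sets and computable locally Lipschitz controllers all miss an arbitrarily large fraction of it. A general guarantee of low conservatism for vehicles that cannot stop must therefore assume more, such as a margin or a restriction on the obstacles. It remains open whether the same holds in flight-path coordinates, and whether the nonemptiness of $\mathcal K$ is decidable for (1)–(2).
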